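# The Limits of Differentially Private Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging turns several private models, trained on the same dataset, into one model without further training. We determine how much accuracy this can gain when both the training algorithms and the merging rule are arbitrary. Consider $N$ models in $d$ dimensions, each trained on the same $n$ records with $(\varepsilon,\delta)$-differential privacy. For smooth nonconvex losses, the minimax excess empirical risk is $\Theta(d/(n\varepsilon))$ for all $N$ up to order $d/\log d$. No merger beats selecting one model by more than a universal constant. For quadratic losses with a convex average and $d\gtrsim N^2$, the minimax risk is $\widetilde\Theta(\sqrt d/(n\varepsilon N^{1/3}))$, and a linear combination attains it. The same lower bound holds for Lipschitz convex losses. Retraining with the combined budget gains $N^{1/2}$, so merging is polynomially weaker than retraining even for convex learning.

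## 1 Introduction

A provider that holds several differentially private (DP) models may want to meet a new privacy requirement without training again. Yin, Zaheer and Li [1] formalized this problem and proposed two rules. Random selection (**RS**) outputs one of the models, and linear combination (**LC**) outputs a weighted average. They gave privacy accountants for both and compared their utility on Gaussian mean estimation, where LC is better. They left open whether more sophisticated mergers can handle harder problems, particularly nonconvex ones.

An accountant does not say how accurate a merged model can be. For mean estimation, averaging $N$ Gaussian releases is exactly as good as one release with their combined budget. We study whether this extends to learning: *how accurate can the best merge of $N$ private models be, and can it replace retraining?*

The table gives our answer. Its first three rows omit logarithmic factors.

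| Problem | One model | Best merge of $N$ models | Optimal rule |
|---|---|---|---|
| Mean estimation (classical) | $\sqrt d/(n\varepsilon)$ | $\sqrt d/(n\varepsilon N^{1/2})$ | LC |
| Quadratic with convex average | $\sqrt d/(n\varepsilon)$ | $\sqrt d/(n\varepsilon N^{1/3})$ | LC |
| Lipschitz convex | $\sqrt d/(n\varepsilon)$ | at least $\sqrt d/(n\varepsilon N^{1/3})$ | open |
| Smooth nonconvex | $d/(n\varepsilon)$ | $d/(n\varepsilon)$ | RS |

We make three contributions.

- We prove that RS is minimax optimal for nonconvex losses, up to a universal constant. This remains true if the merger may consult the data through an additional $\varepsilon$-DP algorithm (Theorem 5.1).
- We prove a cube-root barrier for quadratic and convex losses (Theorem 6.1). For quadratics, we give a training algorithm under which LC attains it (Theorem 6.2).
- We introduce a lower-bound method that uses only the privacy and independence of the models (Section 4). It assumes nothing about their noise, size or running time.

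## 2 Related Work and Preliminaries

**Model Merging.** The closest work is [1]. Its impossibility results concern the privacy that can be certified for a merger, whereas ours concern accuracy. Liu et al. [2] train private models for different tasks so that they merge well, and bound the loss caused by averaging. Kirschte et al. [3] average models trained by different parties. To our knowledge, no earlier work gives the minimax dependence on $N$ for arbitrary private learners that share a dataset.

**Restricted Private Computation.** Interaction is known to matter in local DP [4, 5, 6], where each message depends on one record. In the central model, Steinke [7] and Leeman and Manurangsi [8] study selection through adaptive Gaussian queries. Asi et al. [9] prove lower bounds for noisy sums. Our learners see the whole dataset and may run any private algorithm, so these lower bounds do not apply to them. For $N=1$, our bounds reduce to the familiar rates for convex optimization [10] and selection [11].

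**Differential Privacy.** Write $P\approx_{\kappa,\delta}Q$ if, for every event $A$,
$$P(A)\le e^\kappa Q(A)+\delta\quad\text{and}\quad Q(A)\le e^\kappa P(A)+\delta .$$

**Definition 2.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathcal M(D)\approx_{\varepsilon,\delta}\mathcal M(D')$ whenever $D'$ is obtained by replacing one record of $D$. It is $\varepsilon$-DP if this holds with $\delta=0$.

If $D$ and $D'$ differ in at most $\kappa/\varepsilon$ records, group privacy [12] gives
$$\mathcal M(D)\approx_{\kappa,\delta'}\mathcal M(D'),\qquad \delta'=e^\kappa\delta/\varepsilon. \tag{1}$$
If $P\approx_{\kappa,\delta'}Q$ and $\delta'\le1/2$, there are distributions $P',P''$ with
$$P=(1-\delta')P'+\delta'P'',\qquad P'\le 2e^\kappa Q. \tag{2}$$
To obtain $P'$, normalize the measure $\min(P,e^\kappa Q)$, whose mass is at least $1-\delta'$.

One upper bound uses $\rho$-zCDP [13], meaning Rényi DP at level $a\rho$ for every order $a>1$. Adding $\mathcal N(0,\Delta^2I/(2\rho))$ to a statistic of sensitivity $\Delta$ is $\rho$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

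We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 Problem Formulation

We identify each record with its loss function on $\mathbb R^d$. A dataset $D=(\ell_1,\dots,\ell_n)$ has empirical risk $F_D=\frac1n\sum_j\ell_j$. It is *admissible* if $F_D$ has a global minimizer in the unit ball. We consider three classes of losses.

- $\mathcal L_{\rm nc}$: functions that are 1-Lipschitz and have a 1-Lipschitz gradient.
- $\mathcal L_{\rm cvx}$: convex 1-Lipschitz functions.
- $\mathcal L_{\rm quad}$: functions $\frac12\theta^\top H\theta-b^\top\theta$ with $H$ symmetric, $\|H\|\le1$ and $|b|\le1$.

In $\mathcal L_{\rm quad}$, individual Hessians may be indefinite, but admissibility forces their average to be positive semidefinite. This is the second-order model of a network near a local minimum.

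**Definition 3.1.** A *merging strategy* consists of $(\varepsilon,\delta)$-DP learners $\mathcal M_1,\dots,\mathcal M_N$ and a merger $h$. The learners run independently on $D$ and produce the *portfolio* $(Y_1,\dots,Y_N)$. The merged model is $\hat\theta=h(Y_1,\dots,Y_N)\in\mathbb R^d$. The minimax risk is
$$\mathcal R_N(\mathcal L)=\inf_{\text{strategies}}\ \sup_{\text{admissible }D\in\mathcal L^n}\ \mathbb E\big[F_D(\hat\theta)-\min F_D\big].$$

Privacy is required on all of $\mathcal L^n$. Each $Y_i$ may lie in any standard Borel space, so it can include privately released checkpoints, curvature estimates or synthetic data. The learners and the merger may share a public random seed, provided each learner is private for every seed. The merger's coins are part of this seed.

We impose no further privacy target on $\hat\theta$. Our lower bounds therefore hold for every target and every accountant.

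## 4 Simulating a Portfolio from Nearby Data

A *$K$-pool* on a dataset $D^\circ$ consists of $K$ independent runs of each learner on $D^\circ$. A *hybrid* chooses one run of each learner. The pool has $NK$ entries and $K^N$ hybrids.

**Lemma 4.1.** Suppose $\mathcal M_i(D)\approx_{\kappa,\delta'}\mathcal M_i(D^\circ)$ for all $i$, with $\delta'\le1/2$. A portfolio on $D$ and a $K$-pool on $D^\circ$ can be coupled so that the portfolio is a hybrid, except with probability at most
$$N\big(\delta'+e^{-K/(2e^\kappa)}\big).$$

The proof, in Appendix B.1, is rejection sampling, as used for local randomizers in [4]. For $\kappa=1$, only $O(\log N)$ runs of each learner are needed, although the whole portfolio can have privacy loss of order $N$.

We use the lemma as follows. Delete about $1/\varepsilon$ records and train a pool. Whatever the deleted records were, some hybrid probably merges to an accurate answer for the original dataset. The pool must therefore contain many different accurate answers. But the pool is itself private, which limits how many it can contain.

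### 4.1 Case Study: Mean Estimation

Suppose each model is the empirical mean plus Gaussian noise. The averages of the hybrids fluctuate in many directions, and some of them move toward the deleted records. No contradiction arises, because errors in all directions cost the same.

In a learning problem, an accurate model can move only along nearly flat directions of the loss. Those directions depend on the private data, so a large family of accurate hybrids would reveal them.

## 5 Optimality of Random Selection

**Theorem 5.1.** Let $\varepsilon\le1$, $0\le\delta\le c\varepsilon/N^5$, $d\ge CN\log(2N)$ and $n\ge d/\varepsilon$. Then
$$\frac{c\,d}{n\varepsilon}\le\mathcal R_N(\mathcal L_{\rm nc})\le\frac{C\,d}{n\varepsilon}.$$
The upper bound is attained by selecting one $\varepsilon$-DP model. The lower bound also holds for data-dependent mergers $h(Y_1,\dots,Y_N;D)$ that use private coins and are $\varepsilon$-DP in $D$ for every portfolio and public seed.

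The proof is in Appendix B.2. It first establishes the lower bound for selection among $2^d$ candidates. A good candidate consists of a private key together with the entries of private random tables at that key. This is a two-step form of pointer chasing, a problem used for local DP separations in [6]. An accurate strategy would force one pool to know the table entries at too many keys.

The theorem covers unequal budgets by taking $\varepsilon=\max_i\varepsilon_i$. Its last sentence covers, for example, tuning merging weights by the exponential mechanism with the budget of one more model.

## 6 Optimality of Linear Combination

### 6.1 Limitation Result for Arbitrary Mergers

**Theorem 6.1.** Let $\varepsilon\le1$, $0\le\delta\le\varepsilon/d^2$, $d\ge CN^2$ and $n\ge\sqrt d/\varepsilon$. For $\mathcal L\in\{\mathcal L_{\rm quad},\mathcal L_{\rm cvx}\}$,
$$\mathcal R_N(\mathcal L)\ge\frac{c}{\log(2N)}\cdot\frac{\sqrt d}{n\varepsilon N^{1/3}}.$$

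The proof is in Appendix B.3. We outline it here, ignoring logarithms.

Split the model as $\theta=(y,z)$. Some records make $y$ estimate a private mean, using $J$ blocks of $1/\varepsilon$ records. Others force $|z-Ey|\le\zeta$ for a private matrix $E$. We take $J\approx\zeta^2\sqrt d$.

A fingerprinting identity in the style of [14, 15] shows that an accurate $y$ has correlation about $1/J$ with the noise in a typical block. Lemma 4.1 makes the same correlation available from a pool that never saw that block. The pool knows little about $E$, so its accurate hybrids lie near low-dimensional subspaces. This limits the correlation to $\zeta\sqrt{N/d}$. Accuracy therefore requires $\zeta^3\sqrt N\gtrsim1$.

### 6.2 Linear Combination under Proximal Training

The matching learner starts from a weakly regularized solution with large, unbiased noise. It then removes noise from the steep directions by private proximal steps, which introduce no further bias. These steps follow the localization idea of Feldman, Koren and Talwar [16]. Regularizing for the average rather than for each model is familiar from non-private distributed regression [17].

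Let $\bar H,\bar b$ be the averaged coefficients of the records. To ensure privacy on inadmissible datasets too, define
$$H^+=\bar H+\max\{0,-\lambda_{\min}(\bar H)\}I,\qquad F_\gamma(x)=\tfrac12x^\top(H^++\gamma I)x-\bar b^\top x .$$

**Algorithm 1: Training one model for LC.** The inputs are a budget $\rho$ and a regularization parameter $\gamma$.

1. Set $\alpha=\sqrt d/(n\sqrt\rho)$ and $\beta_k=4^k\alpha$. Let $T\ge0$ be the least integer with $\beta_{T+1}\ge1+\gamma$.
2. Set $\Delta_0=6/(n\gamma)$ and
$$\theta^{(0)}=\arg\min_{|x|\le1}F_\gamma(x)+\mathcal N(0,\Delta_0^2I/\rho).$$
3. For $k=1,\dots,T$, set $R_k=|\theta^{(k-1)}|+2$, $\Delta_k=(4R_k+2)/(n\beta_k)$ and
$$\theta^{(k)}=\arg\min_{|x|\le R_k}\Big\{F_\gamma(x)+\frac{\beta_k}2|x-\theta^{(k-1)}|^2\Big\}+\mathcal N(0,2^k\Delta_k^2I/\rho).$$
4. Return $\theta^{(T)}$.

**Theorem 6.2.** Given $\rho_1,\dots,\rho_N>0$, put
$$\alpha_i=\frac{\sqrt d}{n\sqrt{\rho_i}},\qquad \gamma=\Big(\sum_i\alpha_i^{-3}\Big)^{-1/3},\qquad \lambda_i=(\gamma/\alpha_i)^3 .$$
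Let $\theta_1,\dots,\theta_N$ be independent outputs of Algorithm 1, where $\theta_i$ uses the inputs $(\rho_i,\gamma)$. Then $\theta_i$ is $\rho_i$-zCDP. On every admissible $D\in\mathcal L_{\rm quad}^n$, the linear combination $\sum_i\lambda_i\theta_i$ has expected excess risk at most $C\gamma$.

The proof is in Appendix B.4. Taking $\rho_i=\varepsilon^2/(16\log(1/\delta))$ gives the minimax rate.

**Corollary 6.3.** Under the assumptions of Theorem 6.1, with $\delta>0$,
$$\frac{c}{\log(2N)}\cdot\frac{\sqrt d}{n\varepsilon N^{1/3}}\le\mathcal R_N(\mathcal L_{\rm quad})\le\frac{C\sqrt{d\log(1/\delta)}}{n\varepsilon N^{1/3}}.$$

## 7 Comparison with Retraining and Adaptive Composition

**Retraining.** A portfolio of $N$ models that are each $\rho$-zCDP is $N\rho$-zCDP. One run with that budget has excess risk $O(\sqrt d/(n\sqrt{N\rho}))$. For quadratics this is Theorem 6.2 with one model, and for Lipschitz convex losses it follows from noisy gradient descent [10, 13]. By Theorem 6.1, every merger loses a factor $N^{1/6}$, up to logarithms.

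For nonconvex losses, $N$ pure $\varepsilon$-DP models have combined budget $N\varepsilon$. The algorithm in Appendix B.2 achieves $O(d/(nN\varepsilon))$ with that budget, so merging loses a factor of order $N$.

**Adaptive Composition.** Noisy gradient descent with budget $N\rho$ can be cut into $N$ stages, each $\rho$-zCDP given the preceding checkpoint. Thus $N$ models trained in sequence gain $N^{1/2}$, while $N$ models trained in parallel gain at most about $N^{1/3}$. Composition charges the same privacy cost to both.

## 8 Conclusion, Limitations, and Future Directions

Each of the two rules proposed in [1] is minimax optimal among all mergers in its own regime: RS for nonconvex losses, and LC for quadratics up to logarithms. In neither regime can merging replace retraining.

Our results concern worst-case global empirical risk in high dimension. They do not exclude gains on particular networks or for finding stationary points. The nonconvex upper bound takes exponential time. For general Lipschitz convex losses we prove only the lower bound, and the exact exponent remains open.

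## Appendix A: Information Bounds

We use three standard inequalities.

- **Donsker–Varadhan.** $\mathbb E_Pf\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$. In particular, the mean of a law $\nu$ has squared norm at most $2\,{\rm KL}(\nu\|\mathcal N(0,I))$.
- **Gaussian log-Sobolev** [18]. If $\nu$ has smooth density $f$ relative to $\mathcal N(0,I)$, then ${\rm KL}(\nu\|\mathcal N(0,I))\le\frac12\mathbb E_\nu|\nabla\log f|^2$.
- **Singular values** [19]. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$.

The first lemma is a coarse form of the max-information bound of Rogers et al. [20].

**Lemma A.1.** Let $X=(X_1,\dots,X_J)$ have independent coordinates. Suppose the conditional laws of $Z$ at values of $X$ differing in one coordinate satisfy $\approx_{\kappa,\delta'}$. Let $\tilde Z$ have the law of $Z$ and be independent of $X$. For every event $A$,
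$$\Pr[(X,Z)\in A]\le(2e^\kappa)^J\Pr[(X,\tilde Z)\in A]+2J\delta'.$$

*Proof.* Let $P_j$ be the law of $Z$ given $X_1,\dots,X_j$. Averaging over the independent coordinates gives $P_j\approx_{\kappa,\delta'}P_{j-1}$. Let $B_j$ be the set where $dP_j/dP_{j-1}>2e^\kappa$, including the singular part. Then
$$P_j(B_j)\le e^\kappa P_{j-1}(B_j)+\delta'\le\tfrac12P_j(B_j)+\delta'.$$
Hence $\Pr[Z\in B_j]\le2\delta'$. Outside $\bigcup_jB_j$ we have $P_J\le(2e^\kappa)^JP_0$. Integrating over $X$ proves the claim. ∎

The next lemma combines a score bound [15] with the passage from Fisher information to mutual information in [21].

**Lemma A.2.** Let $m\ge2$, let $\vartheta,g_1,\dots,g_t$ be independent standard Gaussians in $\mathbb R^{m^2}$, and put $x_l=a\vartheta+g_l$. Suppose $Z$ consists of $q$ independently run mechanisms, each $(1,m^{-2})$-DP on the dataset $(x_1,\dots,x_t)$. Then $I(\vartheta;Z)\le3a^2t^2q$.

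*Proof.* Fix $l$. Decompose each mechanism by (2), taking as $Q$ its law when $x_l$ is set to zero. Let $B$ be the event that all $q$ mechanisms use the component $P'$. This event is independent of $(\vartheta,g)$, and $\Pr[B^c]\le q/m^2$.

Condition on $B$, $\vartheta$ and the other $g$'s. The law of $Z$ has density at most $e^{2q}$ relative to a law that does not depend on $g_l$. So $Z$ has mutual information at most $2q$ with $g_l$, and the posterior mean of $g_l$ has expected squared norm at most $4q$. Given $B^c$, that expectation is at most $m^2$. Jensen's inequality yields
$$\mathbb E\big|\mathbb E[g_l\mid Z,\vartheta]\big|^2\le5q.$$

The posterior of $\vartheta$ given $x$ is Gaussian with fixed covariance. Its log-density relative to the prior has gradient $a\sum_l(x_l-a\vartheta)$. The posterior given $Z$ is a mixture of these Gaussians. Its relative density $f_Z$ is therefore smooth, and
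$$\nabla\log f_Z(\vartheta)=a\sum_l\mathbb E[g_l\mid Z,\vartheta].$$
The log-Sobolev inequality gives $I(\vartheta;Z)\le\frac52a^2t^2q$. ∎

The last lemma says that little information about a matrix permits accurate matrix–vector products in only a few directions.

**Lemma A.3.** Let $G\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge2$, and let $r>0$. Suppose a random variable $Z$ determines a list of at most $e^m$ pairs $(y,z)$. There is a random subspace $V$ such that every listed pair with $|z-Gy|\le r$ satisfies ${\rm dist}(y,V)\le13r$, and
$$\mathbb E\dim V\le 2\big(I(G;Z)+1\big)/m.$$

*Proof.* Consider sequences of listed pairs in which each $y$ is farther than $13r$ from the span of the earlier $y$'s. Take a longest such sequence whose pairs all satisfy $|z-Gy|\le r$. Let $V$ be the span of its $y$'s and $k^*$ its length. Maximality gives the distance property.

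Suppose first that $G$ and $Z$ are independent. Fix such a sequence and reveal $G$ along its $y$'s in order. Conditionally on the past, the next vector $Gy$ is Gaussian with covariance $\tau^2I/m$ for some $\tau>13r$. Its density is at most $(m/(2\pi\tau^2))^{m/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}$. Thus
$$\Pr\big[\,|z-Gy|\le r\mid\text{past}\,\big]\le(\sqrt e/13)^m\le e^{-2m}.$$
A union bound over at most $e^{mk}$ sequences gives $\Pr[k^*\ge k]\le e^{-mk}$. Hence $\mathbb Ee^{mk^*/2}\le2$ under independence. Donsker–Varadhan now gives $\frac m2\mathbb Ek^*\le I(G;Z)+\log2$ under the true joint law. ∎

## Appendix B: Complete Proofs

A *block* is a group of identical records. *Deleting* a record means replacing it by the zero loss. Datasets are padded with zero losses to have size $n$.

### B.1 Proof of Lemma 4.1

Apply (2) to $P_i=\mathcal M_i(D)$ and $Q_i=\mathcal M_i(D^\circ)$. Accept each of the $K$ runs of learner $i$ with probability $(2e^\kappa)^{-1}\,dP_i'/dQ_i$, evaluated at that run. Each run is accepted with overall probability $1/(2e^\kappa)$, and an accepted run has law $P_i'$.

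Let $Y_i$ be the first accepted run, or a fresh draw from $P_i'$ if none is accepted. With probability $\delta'$, replace $Y_i$ by a draw from $P_i''$. Then $Y_i\sim P_i$, and it lies in the pool except with probability at most $\delta'+e^{-K/(2e^\kappa)}$. Do this independently for each $i$ and take a union bound. ∎

### B.2 Proof of Theorem 5.1

**Upper bound.** We iterate the exponential mechanism at decreasing scales, an idea also used in [22]. The argument works for every $\varepsilon>0$.

Start with the unit ball. At step $k\ge0$, the current ball has center $x_k$ and radius $2^{-k}$. Cover it by at most $5^d$ balls of half the radius, with centers inside it. Give each such ball $B'$ the cost $\min_{B'}F_D-F_D(x_k)$, which has sensitivity at most $3\cdot2^{-k}/n$.

Select a ball by the exponential mechanism with budget $\varepsilon_k=\frac\varepsilon4(3/4)^k$. Its expected cost exceeds the smallest cost by at most $Cd\,2^{-k}/(n\varepsilon_k)$ [12]. This bounds the expected increase in the minimum of $F_D$ over the current ball.

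The budgets sum to at most $\varepsilon$, and the increases sum to at most $Cd/(n\varepsilon)$. Stop when the radius is below $d/(n\varepsilon)$ and return the center.

**Lower bound.** We bound the average risk over a random admissible dataset, so we may fix the public seed. We allow the merger to be data-dependent and $\varepsilon$-DP.

**Step 1: Parameters.** Put $\kappa=\log(6N)$, $s=\lfloor\kappa/\varepsilon\rfloor$ and $\delta'=6N\delta/\varepsilon$. By (1), changing a block of $s$ records changes each learner's law within $\approx_{\kappa,\delta'}$. Define
$$K=\lceil12N\log(50N)\rceil,\qquad k=\lceil2N(NK\kappa+1)\rceil+4,\qquad M=20k+108K(6N)^4.$$
Then $\log M\le C\kappa$. The assumption on $\delta$ ensures $5N^2K\delta'\le1/10$.

**Step 2: A selection instance.** A candidate is a pair $(w,v)\in[M]^{2N}\times[M]^{2N}$, and we call $w$ its key. For $j=1,\dots,2N$, draw a uniform element $\xi_j\in[M]$ and a uniform function $f_j:[M]^{2N}\to[M]$, all independently. The instance has $4N$ blocks of $s$ records:

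- Key block $j$ approves $(w,v)$ if $w_j=\xi_j$.
- Table block $j$ approves $(w,v)$ if $v_j=f_j(w)$.

Some candidate is approved by every block. Call a candidate *certified* if at least $N$ table blocks approve it.

Suppose the other records of $D$ are fixed, and the merged output is decoded into a candidate $(\hat w,\hat v)$ by a fixed rule. We claim that, for every $j$,
$$\Pr\big[(\hat w,\hat v)\text{ is certified and }\hat w_j=\xi_j\big]\le1/4. \tag{3}$$

**Step 3: A list independent of $\xi_j$.** Train a $K$-pool on $D$ with key block $j$ deleted. For each hybrid, run the merger $K'=\lceil8(6N)^{4N}\rceil$ times, giving it the dataset with all $4N$ blocks deleted. Let $Z$ be the list of decoded outputs. Its size is at most $(9K(6N)^4)^N$, and $(Z,f_1,\dots,f_{2N})$ is independent of $\xi_j$.

By Lemma 4.1, the real portfolio is a hybrid except with probability $N\delta'+1/50$. Given that hybrid, apply the lemma to the merger alone, with privacy parameters $(4N\kappa,0)$. The real output is among its $K'$ runs except with probability $e^{-4}$. These couplings preserve the law of $Z$ given $D$.

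**Step 4: The list has few certified keys.** Suppose first that $Z$ is independent of the tables. Each listed candidate is then certified with probability at most $\binom{2N}NM^{-N}\le(4/M)^N$. These events are independent for distinct keys. So the probability that $Z$ contains $k$ certified candidates with distinct keys is at most
$$\big[(9K(6N)^4)^N(4/M)^N\big]^k\le e^{-k}.$$

In the actual experiment, $Z$ depends on the tables only through the pool. By basic composition, changing one table changes its law within $\approx_{NK\kappa,\,NK\delta'}$. Lemma A.1 bounds the actual probability by $e^{-4}+4N^2K\delta'$.

When there are fewer than $k$ certified keys, the independent element $\xi_j$ matches the $j$th coordinate of one of them with probability at most $k/M\le1/20$. The left side of (3) is therefore at most
$$\tfrac1{50}+2e^{-4}+5N^2K\delta'+\tfrac1{20}\le\tfrac14 .$$

An uncertified output is rejected by more than $N$ blocks. A certified output is rejected by each key block with $\hat w_j\ne\xi_j$. In both cases, the number of rejecting blocks is at least half the number of indices $j$ for which the event in (3) fails. Its expectation is at least $3N/4$.

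**Step 5: Embedding into smooth losses.** Place
$$R=\min\Big\{\Big\lfloor\frac d{4N\log_2M}\Big\rfloor,\Big\lfloor\frac n{4Ns}\Big\rfloor\Big\}\ge\frac{cd}{N\kappa}$$
independent copies of the instance on disjoint records. A joint candidate chooses one candidate for each copy, so there are at most $2^d$ joint candidates. Assign them points of the unit ball at pairwise distance at least $1/2$, which exist by a volume argument.

Let $\phi(x)=(1/16-|x|^2)_+^2$. Give each record the loss $-\sum_p\phi(\theta-p)$, where $p$ ranges over the points whose candidate for that copy it approves. The nonzero regions of these bumps are disjoint, so the loss belongs to $\mathcal L_{\rm nc}$. A unanimously approved point minimizes $F_D$, so $D$ is admissible.

Decode $\hat\theta$ to the nearest point. Each record rejecting that point contributes at least $\phi(0)/n=1/(256n)$ to the excess risk. Apply Steps 2–4 to each copy, conditioning on the others. The expected excess risk is at least
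$$R\cdot\frac{3N}4\cdot\frac s{256n}\ge\frac{cd}{n\varepsilon}.\qquad∎$$

### B.3 Proof of Theorem 6.1

**Step 1: The random dataset.** Put $m=\lfloor d/2\rfloor$, $L=\log(2N)$, $s=\lfloor1/\varepsilon\rfloor$ and $\eta=10^{-6}$. Write $\theta=(y,z)\in\mathbb R^m\times\mathbb R^m$, ignoring a possible last coordinate. By (1), each learner is $(1,m^{-2})$-DP with respect to blocks of $s$ records.

Let $\zeta=2^{-T}$ be the power of two in $(\frac12N^{-1/6},N^{-1/6}]$, so $T+1\le CL$. Set
$$J=\lfloor c_0\zeta^2\sqrt m/L\rfloor,\qquad\gamma=Js/n.$$
The constant $c_0\le1/4$ is fixed in Step 5, and the constants in Steps 3–5 do not depend on it. The constant in $d\ge CN^2$ is chosen afterwards. In particular, $J\ge1$. Since $\gamma$ is of order $\sqrt d/(n\varepsilon N^{1/3}L)$, it suffices to rule out a strategy with worst-case risk at most $\eta\gamma/2$.

The remaining choices depend on the loss class.

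| Class | $p$ | $\sigma$ | $\psi(y)$ | $\varphi(X;y,z)$ |
|---|---|---|---|---|
| $\mathcal L_{\rm quad}$ | $2$ | $1$ | $\lvert y\rvert^2/2$ | $(\lvert z-Xy\rvert^2-\lvert y\rvert^2)/200$ |
| $\mathcal L_{\rm cvx}$ | $1$ | $\eta\zeta$ | Huber function | $\lvert z-Xy\rvert/200$ |

The Huber function equals $|y|^2/2$ for $|y|\le1$ and $|y|-1/2$ otherwise. Put $t=J/\zeta^p$, which is an integer.

Draw vectors $\mu,\xi_1,\dots,\xi_J\in\mathbb R^m$ and $m\times m$ matrices $G_0,\dots,G_T,\Gamma_1,\dots,\Gamma_t$, all with independent $\mathcal N(0,1/m)$ entries. Define
$$u_j=\mu+\xi_j,\qquad \bar u=\frac1J\sum_ju_j,\qquad E=\sum_{i=0}^T2^{-i}G_i,\qquad X_l=E+\sigma\Gamma_l .$$
The dataset has the following blocks, each of $s$ records.

- For $j\le J$, signal block $j$ has loss $\frac12\big(\psi(y)-\langle u_j,y\rangle/20\big)$. It is deleted if $|u_j|>2$.
- For $l\le t$, constraint block $l$ has loss $\varphi(X_l;y,z)$. It is deleted if $\|X_l\|>9$.

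Every loss belongs to the required class. The number of records used is at most $2c_0\sqrt m/(L\varepsilon)\le n$.

**Step 2: What accuracy implies.** By the singular value bounds, the following all hold with probability at least $0.9$:

- $|u_j|\le2$ for all $j$, and $|\bar u|\ge1/2$;
- $\|G_i\|\le3$ and $\|\Gamma_l\|\le3$ for all $i,l$;
- $\bar\Gamma=\frac1t\sum_l\Gamma_l$ and $S=\frac1t\sum_l\Gamma_l^\top\Gamma_l$ satisfy $\|\bar\Gamma\|\le3/\sqrt t$ and $\|S-I\|\le8/\sqrt t$.

Assume these for the rest of this step. Then no block is deleted and $\|E\|\le6$. With $y^*=\bar u/20$ and $r=z-Ey$,
$$F_D/\gamma=\tfrac12\big(\psi(y)-\langle y^*,y\rangle\big)+W,\qquad W=\frac1{t\zeta^p}\sum_l\varphi(X_l;y,z).$$
We claim that
$$\Big|W-\frac{|r/\zeta|^p}{200}\Big|\le\frac{|r/\zeta|^p}{400}+\eta|y|^p. \tag{4}$$
For $p=1$ this is the triangle inequality. For $p=2$,
$$200\zeta^2W=|r|^2-2\langle r,\bar\Gamma y\rangle+y^\top(S-I)y.$$
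The last two terms have total magnitude at most $|r|^2/2+26|y|^2/\sqrt t$. The assumption $d\ge CN^2$ makes $t\zeta^4$ as large a constant as needed, which gives (4).

The function $F_D$ is convex. For $p=2$, this holds because (4) makes its quadratic part positive definite in $(y,z)$.

Consider the compact convex set
$$\Omega=\{|y-y^*|\le1/80,\ |r|\le\zeta/10\}.$$
It lies in the unit ball, since $|y^*|\le1/10$. On $\Omega$, the signal term equals $\frac14|y-y^*|^2-\frac14|y^*|^2$. By (4), the function $F_D/\gamma+\frac14|y^*|^2$ is at most $\eta$ at $(y^*,Ey^*)$ and at least $3\eta$ on the boundary of $\Omega$. By convexity, $D$ is admissible and every point outside $\Omega$ has excess risk at least $2\eta\gamma$. Points in $\Omega$ satisfy $\langle y,\bar u\rangle\ge1/160$.

Now suppose a strategy has worst-case risk at most $\eta\gamma/2$, and write its output as $(\hat y,\hat z)$. By Markov's inequality, the event
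$$\mathcal A=\{|\hat y|\le1,\ |\hat z-E\hat y|\le\zeta,\ \langle\hat y,\bar u\rangle\ge1/160\}$$
has probability at least $0.9\cdot\frac34\ge\frac12$. Fix a public seed for which $\Pr[\mathcal A]\ge1/2$, so that the merger is deterministic. From here on we use the unconditioned Gaussian laws.

**Step 3: Correlation with a signal block.** Given $u=(u_1,\dots,u_J)$, the vector $\mu$ is independent of $(\hat y,\hat z,E)$ and has mean $J\bar u/(J+1)$. Therefore
$$\frac1J\sum_j\mathbb E\big[1_{\mathcal A}\langle\hat y,\xi_j\rangle\big]=\frac{\mathbb E[1_{\mathcal A}\langle\hat y,\bar u\rangle]}{J+1}\ge\frac1{640J}. \tag{5}$$

We also need a second moment bound. Fix $j$, and let $D^\circ$ be $D$ with signal block $j$ deleted. It is independent of $\xi_j$. Decompose each learner by (2) relative to its law on $D^\circ$.

Given that all learners use the component $P'$, the portfolio has KL divergence at most $2N$ from a portfolio on $D^\circ$. Under the latter law, the variable $\frac m4 1_{\{|\hat y|\le1\}}\langle\hat y,\xi_j\rangle^2$ has exponential moment at most $\sqrt2$. The event that some learner uses $P''$ is independent of $\xi_j$ and has probability at most $N/m^2$. Donsker–Varadhan gives
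$$\mathbb E\big[1_{\{|\hat y|\le1\}}\langle\hat y,\xi_j\rangle^2\big]\le\frac{4(2N+1)}m+\frac N{m^2}\le\frac{13N}m. \tag{6}$$

**Step 4: Accurate hybrids have small Gaussian width.** Train a $K$-pool $Z$ on $D^\circ$, with $K=\lceil4eL\rceil$. Merging its hybrids gives a list of $K^N\le e^m$ pairs $(y,z)$. Let $\mathcal Y$ consist of $0$ and all listed $y$ whose pair satisfies $|y|\le1$ and $|z-Ey|\le\zeta$. The pool and all the matrices are jointly independent of $\xi_j$.

Fix a scale $i\le T$. Condition on the remaining signal blocks and on all $G_{i'}$ with $i'\ne i$. The constraint blocks are then functions of
$$x_l=a\sqrt m\,G_i+\sqrt m\,\Gamma_l,\qquad a=2^{-i}/\sigma .$$
In both classes, $at\le C2^{-i}J/\zeta^2\le C2^{-i}\sqrt m/L$. Lemma A.2 with $q=NK$ bounds the conditional mutual information between $G_i$ and $Z$ by $C4^{-i}mN/L$.

The condition $|z-Ey|\le\zeta$ can be written as
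$$|z'-G_iy|\le2^i\zeta,\qquad z'=2^i\big(z-(E-2^{-i}G_i)y\big).$$
Under our conditioning, $z'$ is determined by $Z$. Lemma A.3 gives a subspace $V_i$ within distance $13\cdot2^i\zeta$ of every point of $\mathcal Y$, with
$$\mathbb E\dim V_i\le C4^{-i}N/L+2/m\le C4^{-i}N/L .$$
The last inequality uses $4^{-i}\ge N^{-1/3}/4$.

Put $U_i=V_i+\dots+V_T$ and $U_{T+1}=\{0\}$. Then $\mathbb E\dim U_i\le C4^{-i}N/L$. Let $\Pi_i$ be the orthogonal projection onto $U_i\cap U_{i+1}^\perp$.

Each $y\in\mathcal Y$ is the sum of the vectors $\Pi_iy$ and a component orthogonal to $U_0$ of norm at most $13\zeta$. Moreover,
$$|\Pi_iy|\le{\rm dist}(y,U_{i+1})\le26\cdot2^i\zeta,$$
where for $i=T$ we use $|y|\le1=2^T\zeta$. Apply the Gaussian maximal inequality to the orthogonal component and Cauchy–Schwarz to the others. Since all these objects are independent of $\xi_j$,
$$\sqrt m\;\mathbb E\max_{y\in\mathcal Y}\langle y,\xi_j\rangle\le13\zeta\sqrt{2\log(K^N+1)}+\sum_{i=0}^T26\cdot2^i\zeta\sqrt{\mathbb E\dim U_i}\le C\zeta\sqrt{NL}. \tag{7}$$

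**Step 5: Contradiction.** By Lemma 4.1, the real portfolio is a hybrid of $Z$ except with probability
$$N\big(m^{-2}+(2N)^{-2}\big)\le1/N.$$
When it is a hybrid and $\mathcal A$ holds, we have $\hat y\in\mathcal Y$. The maximum in (7) is nonnegative, so (7) bounds the contribution of this case. By Cauchy–Schwarz and (6), the other case contributes at most $\sqrt{13/m}$. Thus, for every $j$,
$$\mathbb E\big[1_{\mathcal A}\langle\hat y,\xi_j\rangle\big]\le C\big(\zeta\sqrt{NL}+1\big)/\sqrt m .$$
Combining this with (5) and the definition of $J$ gives
$$1\le Cc_0\Big(\frac{\zeta^3\sqrt N}{\sqrt L}+\frac{\zeta^2}L\Big)\le Cc_0 .$$
This is false for a sufficiently small $c_0$. ∎

### B.4 Proof of Theorem 6.2

**Step 1: Privacy.** Replacing a record changes $H^+$ by at most $4/n$ in operator norm and $\bar b$ by at most $2/n$. On a ball of radius $R$, the change in $F_\gamma$ is therefore $(4R+2)/n$-Lipschitz.

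If two $\beta$-strongly convex functions on a closed convex set differ by a $\Lambda$-Lipschitz function, their minimizers are within $\Lambda/\beta$. This follows by adding the two strong convexity inequalities at the minimizers.

So, given the earlier iterates, step $k$ has sensitivity at most $\Delta_k$ and is $\rho2^{-k-1}$-zCDP. These costs sum to at most $\rho$.

**Step 2: Unbiasedness.** Let $D$ be admissible, with minimizer $\theta^*$ in the unit ball. Then $H^+=\bar H$ and $\bar b=\bar H\theta^*$. Put $A=\bar H+\gamma I$ and $x^\circ=A^{-1}\bar b$, so $|x^\circ|\le1$. Since $F_D\le F_\gamma$ and $F_\gamma(x^\circ)\le F_D(\theta^*)+\gamma/2$,
$$F_D(\theta)-\min F_D\le\tfrac\gamma2+\tfrac12(\theta-x^\circ)^\top A(\theta-x^\circ). \tag{8}$$

Consider one learner, whose parameter satisfies $\alpha\ge\gamma$. Let $e_k=\theta^{(k)}-x^\circ$, let $w_k$ be the noise at step $k$, and put $S_k=\beta_k(A+\beta_kI)^{-1}$.

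The unconstrained minimizer at step $k\ge1$ is $x^\circ+S_ke_{k-1}$. Its norm is at most $1+|e_{k-1}|\le R_k$, so it is also the constrained minimizer. Hence
$$e_0=w_0,\qquad e_k=S_ke_{k-1}+w_k .$$
The $w_k$ are martingale differences and the $S_k$ are deterministic, so $\mathbb Ee_T=0$.

**Step 3: Variance.** Put $v_k=\mathbb E|w_k|^2$. Then $v_0=36\alpha^2/\gamma^2$. For $k\ge1$,
$$v_k=8^{-k}\,\mathbb E(4R_k+2)^2\le C8^{-k}\big(1+\mathbb E|e_{k-1}|^2\big),\qquad\mathbb E|e_k|^2\le\mathbb E|e_{k-1}|^2+v_k .$$
The product $\prod_k(1+C8^{-k})$ converges, so $v_k\le C8^{-k}\alpha^2/\gamma^2$ for all $k$.

The matrices $S_k$ are contractions that commute with $A$. They satisfy $S_kAS_k\preceq\beta_kI$, and also $A\preceq\beta_{T+1}I$. Expanding $e_T=\sum_kS_T\cdots S_{k+1}w_k$ and using orthogonality of martingale differences,
$$\mathbb E\,e_T^\top Ae_T\le\sum_{k=0}^T\beta_{k+1}v_k\le C\alpha^3/\gamma^2 .$$

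**Step 4: Merging.** The errors $\theta_i-x^\circ$ are independent and centered, and $\sum_i\lambda_i=1$. By (8), the expected excess risk of $\sum_i\lambda_i\theta_i$ is at most
$$\frac\gamma2+C\sum_i\lambda_i^2\frac{\alpha_i^3}{\gamma^2}=\frac\gamma2+C\gamma^4\sum_i\alpha_i^{-3}\le C\gamma.\qquad∎$$
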